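\documentclass[journal, onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,bm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Pem}{\mathsf{P}_{\text{e}|m}}
\newcommand{\Pemax}{\mathsf{P}_{\text{e,max}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\id}{\mathds{1}}

\begin{document}

\title{An Elias--Lov\'asz Bound on the Reliability Function, and Channels for Which It Is Exact at the Zero-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reliability function of a channel becomes finite at the zero-error capacity $C_0$. Its limit at that rate is known when $C_0=0$, while for $C_0>0$ the sphere packing bound and the minimum distance bounds generally leave a gap. We prove a bound of Elias--Lov\'asz type which also counts the neighbors of a codeword. It applies to classical-quantum channels whose states have sufficiently separated supports, and to classical channels when the exponent is sufficiently large. We then determine the limit at $C_0$ exactly for several classes of channels. These include all pure-state channels with a common positive overlap on the edges of a vertex-transitive graph meeting Hoffman's bound, and the even typewriter channels with crossover probability $\epsilon$ such that $\epsilon(1-\epsilon)\le 1/64$. For bipartite and chordal confusability graphs we obtain the limit for every composition of full support, for pure-state and classical channels whose overlaps are scaled down by a sufficiently small common factor. Finally, for edge channels of regular graphs whose degree is at least twelve times the modulus of the least eigenvalue, we find the reliability function on an interval of rates where the sphere packing bound is infinite.
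\end{abstract}

\section{Introduction}

Shannon, Gallager and Berlekamp \cite{sgb} determined the reliability function $E(R)$ of a classical channel at high rates and, if the zero-error capacity $C_0$ vanishes, in the limit $R\to0$. Both results now have classical-quantum versions \cite{holevo,dalai13,liyang,renes}. When $C_0>0$, the counterpart of the zero-rate problem is to find the limit of $E(R)$ as $R$ decreases to $C_0$. The sphere packing bound is often infinite there, and Lov\'asz's method \cite{lovasz}, which locates $C_0$ for many graphs, does not by itself give an exponent.

Dalai \cite{dalai13,dalai15} and Dalai and Winter \cite{dw} brought the two methods together. In \cite{dw}, the sphere packing bound for constant compositions is related to Marton's version \cite{marton} of the theta function. It is then applied to auxiliary channels, after a conditioning step due to Elias and Blahut \cite{blahut}. The outcome is a bound on the minimum distance, for distances that may be infinite. Linear programming bounds for such distances were given in \cite{cdp}, and auxiliary quantum channels have recently led to improved bounds for the Hamming distance \cite{ag,abcr}.

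A minimum distance bound accounts for only one pair of codewords. Just above a positive $C_0$, however, a codeword may be forced to have exponentially many confusable neighbors, and their number enters the exponent. For even typewriter channels, for instance, the codes of Dalai and Polyanskiy \cite{dp} stay $\frac12\log 2$ below the minimum distance bound at $C_0$. Estimates of the number of neighbors, in the spirit of \cite{kl}, have given exact results below the critical rate of the binary symmetric channel \cite{bm,burnashev}. They were also used in \cite{dp} for odd typewriter channels with crossover probability $1/2$, without closing the gap. As far as we know, the limit at $C_0$ has been found only in cases that are degenerate or reduce to $C_0=0$.

In this paper we show that auxiliary channels of the kind used in \cite{dw} can give both the distance and the number of the neighbors, and that for several classes of channels the resulting bound is exact at $C_0$. A typical result concerns a vertex-transitive confusability graph of degree $k$ and least eigenvalue $-\lambda$ which meets Hoffman's bound. If the signals are pure states with overlap $z>0$ on every edge, then
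\begin{equation*}
\lim_{R\downarrow C_0}E(R)=\frac{k}{k+\lambda}\log\frac{1}{\lambda z^2}.
\end{equation*}
The factor $\lambda$ inside the logarithm is the contribution of the number of neighbors.

The upper bound is stated in Section \ref{sec:upper}. It requires either a condition on the angles between the supports of the states or, for classical channels, an exponent at least as large as the logarithm of the number of inputs that share an output. Section \ref{sec:lower} gives a lower bound for all channels. Section \ref{sec:exact} identifies cases where the two bounds meet, and Section \ref{sec:line} gives an application at higher rates. We do not know whether the restriction on classical channels is necessary. The problem also remains open for the pentagon and for general perfect graphs.

\section{Definitions}

Let the channel have a finite input alphabet $\X$ and density operators $S_x$ on a finite dimensional space, and let $S_x^0$ be the projector on the support of $S_x$. We use two measures of overlap,
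\begin{equation}
B(x,x')=\Tr\sqrt{S_x}\sqrt{S_{x'}},\qquad c(x,x')=\|S_x^0S_{x'}^0\|.
\end{equation}
The matrix $B$ is positive semidefinite, and $0\le B(x,x')\le c(x,x')$ by H\"older's inequality. For pure states, $c(x,x')=|\braket{\psi_x}{\psi_{x'}}|$ and $B(x,x')=c(x,x')^2$. Distinct inputs are adjacent in the confusability graph $G$ if $B(x,x')>0$.

The channel is \emph{classical} if the states commute. In that case we write $W(y|x)$ for their eigenvalues in a common basis. We let $\omega\ge2$ be an integer such that each output $y$ has positive probability under at most $\omega$ inputs.

A code has codewords $\bx_1,\ldots,\bx_M\in\X^n$ and rate $(\log M)/n$, with natural logarithms. The word $\bx$ produces the state $\bm S_{\bx}=S_{x_1}\otimes\cdots\otimes S_{x_n}$. For a POVM $\{\Pi_m\}$ we set $\Pem=1-\Tr\Pi_m\bm S_{\bx_m}$ and $\Pemax=\max_m\Pem$. As in \cite{dw}, $E(R,P)$ is the largest value of $\limsup-\frac1n\log\Pemax$ over sequences of constant composition codes whose rates tend to $R$ and whose compositions tend to $P$. Moreover, $E(R)=\sup_PE(R,P)$. These functions are non-increasing in $R$, and they become finite at $C_0(P)$ and $C_0$ respectively. The quantities we study are
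\begin{equation}
E^+(P)=\lim_{R\downarrow C_0(P)}E(R,P),\qquad E^+=\lim_{R\downarrow C_0}E(R).
\end{equation}

We write $J$ for the all-one matrix and $\succeq$ for the semidefinite order. A superscript $n$ denotes a product over coordinates, as in $B^n(\bx,\bx')=\prod_iB(x_i,x_i')$.

\section{An Elias--Lov\'asz Bound for Constant Composition Codes}
\label{sec:upper}

An \emph{auxiliary system} consists of a finite set $\A$, a stochastic matrix $V(a|x)$, a positive distribution $F$ on $\A$ and, for each $a\in\A$, a symmetric matrix $K_a\succeq J$ with non-negative entries, indexed by $\X_a=\{x:V(a|x)>0\}$. We associate with it the kernel
\begin{equation}
K(x,x')=\sum_{a:\,x,x'\in\X_a}\frac{V(a|x)V(a|x')}{F(a)}K_a(x,x')
\end{equation}
and, for a composition $P$, the rates
\begin{equation}
R_0=\sum_{x,a}P(x)V(a|x)\log\frac{V(a|x)K_a(x,x)}{F(a)},\qquad
R_1=\sum_xP(x)\log K(x,x).
\end{equation}
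Jensen's inequality gives $R_0\le R_1$.

The matrices $K_a$ describe auxiliary pure-state channels with handles $f_a$, through
\begin{equation*}
K_a(x,x')=\frac{\braket{\tilde\psi_{a,x}}{\tilde\psi_{a,x'}}}{\braket{\tilde\psi_{a,x}}{f_a}\braket{f_a}{\tilde\psi_{a,x'}}}.
\end{equation*}
For $F=PV$, the rate $R_0$ is $I(P,V)$ plus the average of $-\log|\braket{\tilde\psi_{a,x}}{f_a}|^2$. This is the rate that appears in \cite[Sec.~V-C]{dw} for handles of rank one.

We require that $B(x,x')>0$ whenever $K(x,x')>0$. For those pairs we put
\begin{equation}
d(x,x')=\log\frac{K(x,x')}{B(x,x')},
\end{equation}
and we set $d(x,x')=0$ for the others. Functions $\phi_a:\X_a\to\mathbb{R}$ will be called \emph{potentials} if all the matrices
\begin{equation}
L_a(x,x')=K_a(x,x')\left[\phi_a(x)+\phi_a(x')-d(x,x')\right]
\label{eq:La}
\end{equation}
are positive semidefinite. This condition plays the role of Plotkin's inequality.

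\begin{theorem}
\label{th:upper}
Consider an auxiliary system with potentials as above, and let $\Delta=2\sum_{x,a}P(x)V(a|x)\phi_a(x)$. The following hold for every $R>R_0$.
\begin{enumerate}
\item[(a)] If
\begin{equation}
c(x,x')\le\frac{K(x,x')}{\sqrt{K(x,x)K(x',x')}}\quad\text{whenever }K(x,x')>0,
\label{eq:angle}
\end{equation}
then $E(R,P)\le\Delta-\min\{R,R_1\}\le\Delta-R_0$.
\item[(b)] If the channel is classical, then $E(R,P)\le\max\{\Delta-R,\log\omega\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:upper}.
\end{IEEEproof}

The quantity averaged in $\Delta$ is $\log(K/B)$, in place of the Bhattacharyya distance $\log(1/B)$. The reason is that pairs of distinct codewords must carry a fixed total amount of the kernel $K^n$, so that a smaller value of $K^n$ implies a larger number of pairs. No pairwise reversibility of the channel is assumed.

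\section{Codes Built from Independent Sets}
\label{sec:lower}

Let $\mu$ be a distribution on the independent sets $U$ of $G$, and let $P_U$ be a distribution on $U$. Time sharing among these sets gives zero-error codes with asymptotic composition and rate
\begin{equation}
P=\sum_U\mu(U)P_U,\qquad R_*=\sum_U\mu(U)H(P_U).
\end{equation}
To exceed $R_*$ we take a union of such codes, as was done for minimum distances in \cite{cdp} and for typewriter channels in \cite{dp}. Define
\begin{equation}
D(U,U')=\min_\pi\sum_{x,x'}\pi(x,x')\log\frac{\pi(x,x')}{\sqrt{P_U(x)P_{U'}(x')}\,B(x,x')},
\label{eq:D}
\end{equation}
where $\pi$ runs over the distributions with marginals $P_U$ and $P_{U'}$.

\begin{theorem}
\label{th:lower}
For every classical-quantum channel,
\begin{equation*}
\lim_{R\downarrow R_*}E(R,P)\ge\sum_{U,U'}\mu(U)\mu(U')D(U,U').
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:lower}.
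\end{IEEEproof}

The constraint on the marginals of $\pi$ comes from controlling the conditional composition of each codeword with respect to all the other zero-error codes in the union. It is what allows the bound to meet Theorem \ref{th:upper}.

\section{Exact Values at the Zero-Error Capacity}
\label{sec:exact}

\subsection{Graphs Meeting Hoffman's Bound}

Let $G$ be regular of degree $k\ge1$ on $N$ vertices, with adjacency matrix $A$ and least eigenvalue $-\lambda$. Hoffman's bound states that an independent set has at most
\begin{equation*}
\theta=\frac{N\lambda}{k+\lambda}
\end{equation*}
elements. In case of equality, every vertex outside the set has exactly $\lambda$ neighbors in it \cite[Sec.~3.5]{bh}, and $C_0=\log\theta$ \cite{lovasz}. Even cycles, Kneser graphs and Paley graphs of square order are examples. Suppose that $B=\id+\beta A$, and put
\begin{equation}
\delta=\frac{k}{k+\lambda},\qquad \ell=\log\frac1{\lambda\beta}.
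\end{equation}
Since $B\succeq0$, we have $\ell\ge0$.

\begin{theorem}
\label{th:hoffman}
Let $G$ be regular and $B=\id+\beta A$. Assume that either
\begin{enumerate}
\item[(a)] $c(x,x')\le1/\lambda$ on all edges, or
\item[(b)] the channel is classical and $\delta\ell\ge\log\omega$.
\end{enumerate}
Then $E(R)\le\delta\ell$ for all $R>\log\theta$. If, in addition, $G$ is vertex-transitive and has an independent set of size $\theta$, then
\begin{equation*}
E^+=\frac{k}{k+\lambda}\log\frac1{\lambda\beta}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $\A$ have one element and take $K=\theta(\id+A/\lambda)$. This matrix is positive semidefinite and has eigenvalue $N$ on the all-one vector, so $K\succeq J$. For every $P$ we have $R_0=R_1=\log\theta$. The function $d$ equals $\log\theta$ on the diagonal and $\log\theta+\ell$ on the edges. With the constant choice $2\phi=\log\theta+\delta\ell$, the matrix \eqref{eq:La} is
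\begin{equation}
\theta\ell\left(\delta\id-\frac{1-\delta}{\lambda}A\right)=\frac{\theta\ell}{k+\lambda}(k\id-A)\succeq0.
\label{eq:laplacian}
\end{equation}
Thus $\Delta-R_0=\delta\ell$ for every $P$, and Theorem \ref{th:upper} gives the first claim.

For the second, let $U$ be the image of an independent set of size $\theta$ under a uniformly random automorphism, and let $P_U$ be uniform. Then $R_*=\log\theta$. Consider a pair $(X,X')$ whose distribution gives a finite value in \eqref{eq:D}. That value is $\mathbb{E}\log(1/B(X,X'))-H(X'|X)$. If $X\in U'$ then $X'=X$, and otherwise $X'$ is one of the $\lambda$ neighbors of $X$ in $U'$. Hence $D(U,U')\ge\ell\,|U\setminus U'|/\theta$. The mean of $|U\setminus U'|/\theta$ is $1-\theta/N=\delta$, so Theorem \ref{th:lower} gives $E^+\ge\delta\ell$.
\end{IEEEproof}

The \emph{typewriter channel} on $\mathbb{Z}_N$ maps $x$ to $x+1$ with probability $\epsilon$ and to $x$ otherwise. The \emph{edge channel} of a regular graph maps a vertex to a uniformly chosen edge containing it.

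\begin{corollary}
\label{cor:examples}
\begin{enumerate}
\item Let $G$ be vertex-transitive and meet Hoffman's bound. Every pure-state channel with Gram matrix $\id+zA$, $z>0$, has $E^+=\delta\log(1/(\lambda z^2))$.
\item For even $N\ge4$ and $0<\epsilon(1-\epsilon)\le1/64$, the typewriter channel has $E^+=-\frac14\log(4\epsilon(1-\epsilon))$.
\item For $v\ge4j$, the edge channel of the Kneser graph on the $j$-subsets of a $v$-set has $E^+=(1-j/v)\log(v/j-1)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In 1), positivity of the Gram matrix forces $z\le1/\lambda$, which is condition (a). In 2), we have $k=\lambda=\omega=2$ and $\beta=\sqrt{\epsilon(1-\epsilon)}\le1/8$, so (b) holds. In 3), we have $\omega=2$, $\beta=1/k$ and $k/\lambda=v/j-1$, and Hoffman's bound is met \cite{lovasz}. Thus $\delta\ell\ge\frac34\log3>\log2$.
\end{IEEEproof}

Part 2) shows that the lower bound of \cite{dp} is tight at $C_0$ in this range of $\epsilon$. In part 3) the sphere packing bound is infinite near $C_0$. Part 1) covers the channel formed by Lov\'asz's optimal vectors, $z=1/\lambda$. For the Petersen graph this channel has $E^+=\frac35\log2$, whereas the sphere packing estimate of \cite[Th.~4]{dw} is $\log4$.

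\subsection{Arbitrary Compositions and Marton's Function}

Let $G$ be perfect and let $P$ have full support. By \cite{cklms}, there are a distribution $\mu$ on the independent sets $U$ and a distribution $\nu$ on the cliques $Q$ such that
\begin{equation}
P(x)=p(x)q(x),\qquad p(x)=\mu\{U\ni x\},\qquad q(x)=\nu\{Q\ni x\}.
\end{equation}
For independent $U$ and $Q$, the size of $U\cap Q$ is at most one and has mean $\sum_xP(x)=1$. Therefore, on the supports of $\mu$ and $\nu$,
\begin{equation}
|U\cap Q|=1,\qquad\sum_{x\in U}q(x)=1,\qquad\sum_{x\in Q}p(x)=1.
\label{eq:tight}
\end{equation}
This holds for every distribution $\nu$ on cliques with marginals $q$. Put
\begin{equation}
\nu(x,x')=\nu\{Q\ni x,x'\},\qquad g(x,x')=\frac{\nu(x,x')}{\sqrt{q(x)q(x')}}.
\end{equation}

The unit vectors $\sum_{Q\ni x}\sqrt{\nu(Q)/q(x)}\ket Q$ have Gram matrix $g$. With the handle $\sum_Q\sqrt{\nu(Q)}\ket Q$, Marton's bound \cite{marton} gives $C_0(P)\le-\sum_xP(x)\log q(x)$. The choice $P_U=q|_U$ in Section \ref{sec:lower} gives a rate $R_*$ equal to the right hand side. Hence equality holds, and $g$ is an optimal representation in Marton's sense.

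Define
\begin{equation}
E_\nu=\sum_{x,x'}p(x)p(x')\nu(x,x')\log\frac{g(x,x')}{B(x,x')},
\end{equation}
omitting the terms with $\nu(x,x')=0$. From now on, $\nu$ minimizes $E_\nu$ among the distributions on cliques with marginals $q$. Recall that a symmetric function $e$ is of \emph{negative type} on $Q$ if $\sum_{x,x'\in Q}v_xv_{x'}e(x,x')\le0$ for all real $v$ with $\sum_{x\in Q}v_x=0$.

\begin{theorem}
\label{th:perfect}
Let $G$ be perfect and $P$ of full support. Assume that $\log(g/B)$ is of negative type on each clique in the support of $\nu$, and that either
\begin{enumerate}
\item[(a)] $c(x,x')\le g(x,x')$ whenever $g(x,x')>0$, or
\item[(b)] the channel is classical and $E_\nu\ge\log\omega$.
\end{enumerate}
Then $E^+(P)\le E_\nu$. If $G$ is bipartite or chordal, then $E^+(P)=E_\nu$.
\end{theorem}
\begin{IEEEproof}
Let $\A$ be the support of $\nu$. Take $F=\nu$, $V(Q|x)=\nu(Q)/q(x)$ for $x\in Q$, and $K_Q=J$. Then $K(x,x')=g(x,x')/\sqrt{q(x)q(x')}$ and $R_0=R_1=C_0(P)$. Write $e=\log(g/B)$ and $e_Q=\sum_{x,x'\in Q}p(x)p(x')e(x,x')$, and set
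\begin{equation*}
\phi_Q(x)=\sum_{x'\in Q}p(x')e(x,x')-\tfrac12e_Q-\tfrac12\log q(x).
\end{equation*}
With all vectors and matrices restricted to $Q$, the matrix \eqref{eq:La} is $-(\id-\bm1p^T)e(\id-p\bm1^T)$. By \eqref{eq:tight}, every vector in the range of $\id-p\bm1^T$ has zero sum, so this matrix is positive semidefinite. Since $P(x)V(Q|x)=\nu(Q)p(x)$ for $x\in Q$, we get $\Delta-R_0=\sum_Q\nu(Q)e_Q=E_\nu$. Theorem \ref{th:upper} now gives the upper bound.

By \eqref{eq:tight}, the restriction of $\nu(x,x')$ to $U\times U'$ is a feasible $\pi$ in \eqref{eq:D}. The mean of its value under $\mu\times\mu$ is $E_\nu$. In view of Theorem \ref{th:lower}, it suffices to show that this $\pi$ is a minimizer. Any $\pi$ of finite value gives mass $q(x)$ to $(x,x)$ for each $x\in U\cap U'$. The rest of $\pi$ is a weighting of the edges of the subgraph induced by $U\triangle U'$, with total weight $q(x)$ at each vertex $x$.

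If $G$ is chordal, this subgraph is both chordal and bipartite, hence a forest. Removing leaves one at a time shows that the weighting is unique.

If $G$ is bipartite, \eqref{eq:tight} shows that every clique in the support of $\nu$ which meets $U\triangle U'$ is an edge inside $U\triangle U'$. Given a $\pi$ of finite value, consider the edges inside $U\triangle U'$ that are charged by $\pi$ or by $\nu$, and take a connected component of the graph they form. Replacing $\nu$ by $\pi$ on this component preserves the vertex sums, and therefore the total mass. We obtain another distribution $\nu'$ on cliques with marginals $q$. By \eqref{eq:tight}, applied to $\nu$ and $\nu'$, every edge of the component satisfies $p(x)+p(x')=1$. Hence $p(x)p(x')$ is the same positive constant on all these edges. The inequality $E_{\nu'}\ge E_\nu$ then says that the component contributes at least as much to \eqref{eq:D} under $\pi$ as under $\nu$. Summing over the components completes the proof.
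\end{IEEEproof}

For bipartite graphs, the negative type condition only asks that $B\le g$ on the edges charged by $\nu$, and it follows from (a). In general, all hypotheses hold when the overlaps are scaled down.

\begin{corollary}
Fix a bipartite or chordal graph $G$ with at least one edge, a composition $P$ of full support, and a positive function $B_0$ on the edges. There is an $\epsilon_0>0$ such that $E^+(P)=E_\nu$ for every pure-state or classical channel with graph $G$ and with $B=\epsilon B_0$ on the edges, $0<\epsilon\le\epsilon_0$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:tight}, $\sum_{x\ne x'}p(x)p(x')\nu(x,x')=1-\sum_xP(x)p(x)$. This number is positive and does not depend on $\nu$. So the same $\nu$ is a minimizer for all $\epsilon$, and $E_\nu\to\infty$ as $\epsilon\to0$. This gives (b) for classical channels, with $\omega=|\X|$. For pure states, $c=\sqrt{\epsilon B_0}\to0$ on the edges, which gives (a). On each clique in the support of $\nu$, the function $\log(g/B)$ is $(J-\id)\log(1/\epsilon)$ plus a fixed matrix, and so it is of negative type for small $\epsilon$.
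\end{IEEEproof}

Every graph with at most four vertices is bipartite or chordal. As an example, take pure states $\psi_0,\psi_1,\psi_2$ with $\psi_1\perp\psi_2$, and let $q(x)=P(x)/(1-P(0))$ for $x=1,2$. If $0<|\braket{\psi_0}{\psi_x}|^2\le q(x)$ for $x=1,2$, Theorem \ref{th:perfect} gives
\begin{equation*}
E^+(P)=2P(0)\sum_{x=1,2}P(x)\log\frac{\sqrt{q(x)}}{|\braket{\psi_0}{\psi_x}|^2}.
\end{equation*}

\subsection{The Pentagon in Parallel with a Second Channel}

For the pentagon we have $\lambda=(1+\sqrt5)/2$, $\theta=\sqrt5$ and $\delta=1-1/\sqrt5$. Under its hypotheses, Theorem \ref{th:hoffman} gives $E^+\le\delta\ell$, which is smaller by $\delta\log\lambda$ than the minimum distance bound of \cite{dp}. We cannot match it for the pentagon alone. It becomes exact when the pentagon is used in parallel with a suitably tuned channel that has no zero-error capacity.

Let $\psi_x$, $x\in\mathbb{Z}_5$, be pure states with the pentagon as confusability graph and with $|\braket{\psi_x}{\psi_{x+1}}|=z\le1/\lambda$. Then $\ell=\log(1/(\lambda z^2))$. Let $\chi_j$, $j\in\mathbb{Z}_5$, be coherent states with equally spaced phases, whose common amplitude is chosen so that
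\begin{equation*}
|\braket{\chi_j}{\chi_{j'}}|^2=e^{-\kappa\left(1-\cos\frac{2\pi(j-j')}5\right)},\qquad\kappa=\left(\frac3{\sqrt5}-1\right)\ell.
\end{equation*}

\begin{theorem}
With this value of $\kappa$, the channel with states $\psi_x\otimes\chi_j$ has $C_0=\log\sqrt5$ and $E^+=\delta\ell+\kappa=2\ell/\sqrt5$.
\end{theorem}
\begin{IEEEproof}
The index $j$ does not affect confusability, so $C_0=\log\sqrt5$ by \cite{lovasz}. Take $K=\theta(\id+A/\lambda)\otimes J$ and $2\phi=\log\theta+\delta\ell+\kappa$. The matrix \eqref{eq:La} is then a sum of two positive semidefinite terms. The first is \eqref{eq:laplacian} tensored with $J$. The second is $\kappa\theta(\id+A/\lambda)$ tensored with the matrix $\cos(2\pi(j-j')/5)$. Condition \eqref{eq:angle} holds, and so $E^+\le\delta\ell+\kappa$.

For the reverse inequality, use the channel in blocks of two. In each block, send $(x_1,x_2)$ together with $j_1=2x_1+2x_2$ and $j_2=2x_1-2x_2$. Suppose that two such blocks are confusable and that their pentagon symbols differ in $w\in\{1,2\}$ positions. Since $\cos(4\pi/5)=-\lambda/2$, their squared overlap is
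\begin{equation*}
z^{2w}e^{-2\kappa\left(1-(-\lambda/2)^w\right)}=\lambda^{-w}e^{-\sqrt5\,\ell},
\end{equation*}
where we used $\kappa(2+\lambda)=(\sqrt5-1)\ell$ and $\kappa(2-\lambda^2/2)=(\sqrt5-2)\ell$.

Let $\mu$ be uniform on the five independent sets $\{(x,2x+s):x\in\mathbb{Z}_5\}$, $s\in\mathbb{Z}_5$, and let $P_U$ be uniform. For $U\ne U'$, each element of $U$ is confusable with exactly two elements of $U'$, one with $w=1$ and one with $w=2$. As $\lambda^{-1}+\lambda^{-2}=1$, the log-sum inequality gives $D(U,U')\ge\sqrt5\,\ell$. Also $D(U,U)=0$. Theorem \ref{th:lower} yields the exponent $\frac45\sqrt5\,\ell$ per block, which is $2\ell/\sqrt5$ per use.
\end{IEEEproof}

\section{Connection with the Random Coding Bound}
\label{sec:line}

So far we have used either a Lov\'asz representation or a conditioning. Using both gives exact results on an interval of rates. The edge channel of a regular graph on $N$ vertices has capacity $C=\log(N/2)$ and random coding exponent $C-R$. Its sphere packing bound is infinite at every $R<C$.

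\begin{theorem}
For the edge channel of a regular graph with $k\ge12\lambda$, we have $E(R)=C-R$ whenever
\begin{equation*}
\log N-\frac{k+\lambda}{2k}\log\left(1+\frac k\lambda\right)<R<C.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $\A=\X\cup\{*\}$ and $\gamma=(k+\lambda)/(2k)$. Take $V(*|x)=F(*)=\gamma$, $V(x|x)=1-\gamma$ and $F(x)=(1-\gamma)/N$. Let $K_*=\theta(\id+A/\lambda)$ and $K_x=1$. Then
\begin{equation*}
K=\gamma K_*+(1-\gamma)N\id=\frac N2\left(\id+\frac Ak\right)=e^CB.
\end{equation*}
So $\phi_a=C/2$ are potentials, and $\Delta=C$. For every $P$, the rate $R_0$ is the left end of the stated interval. Theorem \ref{th:upper}(b) gives $E(R)\le C-R$ for $R_0<R\le C-\log2$. This range is not empty, because $\frac{1+t}{2t}\log(1+t)$ is increasing in $t$ and exceeds $\log4$ at $t=12$.

By the straight line principle of \cite{sgb}, a segment joining a point of an upper bound on $E$ to a point of the sphere packing bound at a higher rate is again an upper bound. The sphere packing bound vanishes above $C$, so the inequality extends to all $R_0<R<C$. Random coding gives the reverse inequality.
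\end{IEEEproof}

For Kneser graphs with $v/j$ large, this interval is about half of the range from $C_0$ to $C$, and Corollary \ref{cor:examples} gives the value at the lower end of that range.

\appendices

\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}

We first show that the sum of the pairwise error terms of any code is large. We then show, separately for (a) and (b), that this forces a large probability of error.

For $u>0$, let $\Lambda_{\bx}(u)$ be the projector on the eigenspaces of $\bm S_{\bx}$ with eigenvalue larger than $u$. Our pairwise error term is the quantity used by Nussbaum and Szko{\l}a \cite{ns},
\begin{equation}
\Omega(\bx,\bx')=\int_0^\infty\Tr\Lambda_{\bx}(u)\Lambda_{\bx'}(u)\,du.
\end{equation}
For a classical channel it equals $\sum_{\by}\min\{W^n(\by|\bx),W^n(\by|\bx')\}$. Given $\varepsilon>0$, call an ordered pair $m\ne m'$ \emph{good} if
\begin{equation}
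\Omega(\bx_m,\bx_{m'})\ge K^n(\bx_m,\bx_{m'})\,e^{-n(\Delta+\varepsilon)}>0.
\end{equation}
This relation is symmetric, and it depends only on the two codewords.

\begin{lemma}
\label{lem:pairs}
Consider codes with compositions $P_n\to P$ and rates tending to $R>R_0$. For every $\varepsilon>0$ and all large $n$, the sum of $K^n(\bx_m,\bx_{m'})$ over the good pairs is at least $M^2e^{-n\varepsilon}$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a single pair.} Let $S_x$ have positive eigenvalues $\sigma_{x,j}$ with eigenvectors $e_{x,j}$. For $B(x,x')>0$, let $Z_{x,x'}$ be the random variable which equals $\log(\sigma_{x,j}/\sigma_{x',j'})$ with probability
\begin{equation*}
\frac{\sqrt{\sigma_{x,j}\sigma_{x',j'}}\,|\braket{e_{x,j}}{e_{x',j'}}|^2}{B(x,x')}.
\end{equation*}
Let $s(x,x')$ be its mean, and put $s(x,x')=0$ if $B(x,x')=0$. Then $s(x',x)=-s(x,x')$. We extend $s$ and $d$ additively to sequences.

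Since $\min\{\sigma,\sigma'\}=\sqrt{\sigma\sigma'}e^{-|\log(\sigma/\sigma')|/2}$, confusable sequences satisfy $\Omega=B^n\,\mathbb{E}e^{-|Z|/2}$, where $Z$ is the sum of independent variables $Z_{x_i,x_i'}$. The variance of $Z$ is $O(n)$. Jensen's inequality therefore gives, uniformly in the pair,
\begin{equation}
\Omega(\bx,\bx')\ge B^n(\bx,\bx')\,e^{-|s(\bx,\bx')|/2-O(\sqrt n)}.
\label{eq:single}
\end{equation}

\emph{Step 2: a positive kernel.} Round the numbers $nP_n(x)V(a|x)$ up or down to integers $nP_n(x)V_n(a|x)$, preserving their sum over $a$. For $\bx$ of composition $P_n$, let $\mathcal T(\bx)$ be the set of sequences $\ba$ with conditional composition $V_n$ given $\bx$. Then $V^n(\mathcal T(\bx)|\bx)=e^{-o(n)}$. Put $w_{\ba}(\bx)=V^n(\ba|\bx)/F^n(\ba)$ if $\ba\in\mathcal T(\bx)$, and $w_{\ba}(\bx)=0$ otherwise. With $K_{\ba}=\bigotimes_iK_{a_i}$, define
\begin{equation*}
\Phi(\bx,\bx')=\sum_{\ba}F^n(\ba)\,w_{\ba}(\bx)w_{\ba}(\bx')K_{\ba}(\bx,\bx').
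\end{equation*}
This kernel is positive semidefinite, and it satisfies $0\le\Phi\le K^n$ entrywise. Also $\Phi(\bx,\bx)\le e^{nR_0+o(n)}$. From $K_{\ba}\succeq J$ and the Cauchy--Schwarz inequality we get
\begin{equation}
\sum_{m,m'}\Phi(\bx_m,\bx_{m'})\ge\sum_{\ba}F^n(\ba)\Bigl(\sum_mw_{\ba}(\bx_m)\Bigr)^2\ge\Bigl(\sum_mV^n(\mathcal T(\bx_m)|\bx_m)\Bigr)^2=M^2e^{-o(n)}.
\label{eq:total}
\end{equation}

Let $\Delta_n=2\sum_{x,a}P_n(x)V_n(a|x)\phi_a(x)$, which tends to $\Delta$, and put $L(\bx,\bx')=n\Delta_n-d(\bx,\bx')$. For $\ba\in\mathcal T(\bx)\cap\mathcal T(\bx')$ we have
\begin{equation*}
K_{\ba}(\bx,\bx')L(\bx,\bx')=\sum_{i}L_{a_i}(x_i,x_i')\prod_{j\ne i}K_{a_j}(x_j,x_j').
\end{equation*}
So the entrywise product $\Phi L$ is also positive semidefinite.

\emph{Step 3: making $s$ small.} Fix $\eta>0$ with $\log(1+\eta)<\frac12\min\{\varepsilon,R-R_0\}$. The Hermitian matrix
\begin{equation*}
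h_t(x,x')=(J+\eta\id)(x,x')\,e^{\mathrm{i}ts(x,x')}
\end{equation*}
is positive definite at $t=0$, and hence for $|t|\le t_0$, for some $t_0>0$. Put $\Psi=\Phi h_0^n$. In the rest of the proof, products of kernels are entrywise and sums are over pairs of messages. By the Schur product theorem,
\begin{equation}
\sum\Psi\cos(ts)\ge0\quad\text{and}\quad\sum\Psi L\cos(ts)\ge0\qquad\text{for }|t|\le t_0.
\label{eq:cos}
\end{equation}

Choose $s_0>\max_{x,x'}|s(x,x')|$, and let
\begin{equation*}
r=\lfloor ns_0t_0/2\rfloor,\qquad\xi(\bx,\bx')=\cos^{2r}\frac{s(\bx,\bx')}{ns_0}.
\end{equation*}
By the binomial theorem, $\xi$ is a convex combination of functions $\cos(ts)$ with $|t|\le t_0$, in which $t=0$ has weight at least $1/(2r+1)$. Write $\Sigma=\sum\Psi$, so that $\Sigma\ge M^2e^{-o(n)}$ by \eqref{eq:total}. Then \eqref{eq:cos} gives $\sum\Psi\xi(L+1)\ge\Sigma/(2r+1)$. Since $L=O(n)$, it follows that
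\begin{equation}
\sum_{L>-1}\Psi\xi\ge\frac{\Sigma}{O(n^2)}.
\label{eq:mass}
\end{equation}

Two kinds of terms are negligible in \eqref{eq:mass}. We have $\cos^2y\le e^{-y^2}$ for $|y|\le1$, so the pairs with $|s|>n^{2/3}$ contribute at most $\Sigma e^{-bn^{1/3}}$ for some $b>0$. The pairs $m=m'$ contribute at most $M(1+\eta)^ne^{nR_0+o(n)}$, which is at most $\Sigma e^{-n(R-R_0)/2+o(n)}$.

Hence the pairs with $m\ne m'$, $|s|\le n^{2/3}$, $d<n\Delta_n+1$ and $K^n>0$ contribute at least $M^2e^{-o(n)}$. On these pairs $B^n=K^ne^{-d}$, so by \eqref{eq:single} they are good for large $n$. The inequality $\Psi\xi\le e^{n\varepsilon/2}K^n$ completes the proof.
\end{IEEEproof}

\subsection{Channels with Separated Supports}

\begin{lemma}
\label{lem:angle}
Let $t_{mm'}\in[0,1]$ be symmetric with zero diagonal. Suppose that $\sum_{m'}t_{mm'}c^n(\bx_m,\bx_{m'})\le1$ for all $m$. Then, for every POVM,
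\begin{equation*}
\sum_m\Pem\ge\frac16\sum_{m,m'}t_{mm'}\,\Omega(\bx_m,\bx_{m'}).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Complete the POVM with an element $\Pi_0$, and consider the isometry $\mathsf V=\sum_{j=0}^M\ket j\otimes\Pi_j^{1/2}$. Fix $u>0$ and write $\Lambda_m=\Lambda_{\bx_m}(u)$. Split $\mathsf V\Lambda_m=\mathsf A_m+\mathsf E_m$ with $\mathsf A_m=\ket m\otimes\Pi_m^{1/2}\Lambda_m$. Form the block rows $\mathsf A=(\mathsf A_1,\ldots,\mathsf A_M)$ and $\mathsf E=(\mathsf E_1,\ldots,\mathsf E_M)$. Then $\mathsf A^\dagger\mathsf A$ is block diagonal, $\|\mathsf A\|\le1$, and $\|\mathsf E\|_2^2=\sum_m\Tr(\id-\Pi_m)\Lambda_m$.

Let $Y$ be the Hermitian matrix with blocks $t_{mm'}\Lambda_m\Lambda_{m'}$, and let $\tau=\sum_{m,m'}t_{mm'}\Tr\Lambda_m\Lambda_{m'}$. Since $\|\Lambda_m\Lambda_{m'}\|\le c^n(\bx_m,\bx_{m'})$, the hypothesis gives $\|Y\|\le1$. Also $\|Y\|_2^2\le\tau$ and $\Tr Y\mathsf A^\dagger\mathsf A=0$. Therefore
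\begin{equation*}
\tau=\Tr Y(\mathsf A+\mathsf E)^\dagger(\mathsf A+\mathsf E)\le2\sqrt\tau\,\|\mathsf E\|_2+\|\mathsf E\|_2^2.
\end{equation*}
It follows that $\|\mathsf E\|_2^2\ge(\sqrt2-1)^2\tau\ge\tau/6$. Now integrate over $u$, using $\bm S_{\bx}=\int_0^\infty\Lambda_{\bx}(u)\,du$.
\end{IEEEproof}

To prove (a), take codes as in Lemma \ref{lem:pairs}. Fix $R'<\min\{R,R_1\}$ and $0<\varepsilon<R-R'$. Put $v_{mm'}=K^n(\bx_m,\bx_{m'})e^{-nR'}$ on the good pairs, and $v_{mm'}=0$ elsewhere. By \eqref{eq:angle} and $R'<R_1$, we have $c^n(\bx_m,\bx_{m'})\le v_{mm'}$ on the good pairs for large $n$.

Among the symmetric arrays $t_{mm'}\in[0,1]$ supported on the good pairs, choose one that maximizes $\sum t_{mm'}v_{mm'}$ under the constraints
\begin{equation*}
\sum_{m'}t_{mm'}v_{mm'}\le1,\qquad m=1,\ldots,M.
\end{equation*}
Consider the messages whose constraint is slack. By maximality, $t_{mm'}=1$ on every good pair of such messages, so the sum of $v$ over those pairs is at most $M$. Suppose that at least $M/2$ messages were slack for infinitely many $n$. Lemma \ref{lem:pairs}, applied to these subcodes, would bound the same sum from below by $\frac14M^2e^{-n(\varepsilon+R')}$, which exceeds $M$ for large $n$.

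Hence at least half of the constraints are tight for large $n$, and $\sum t_{mm'}v_{mm'}\ge M/2$. Lemma \ref{lem:angle} and the definition of a good pair give
\begin{equation*}
\Pemax\ge\frac1{12}e^{-n(\Delta+\varepsilon-R')}.
\end{equation*}
Letting $\varepsilon\to0$ and $R'\to\min\{R,R_1\}$ proves (a).

\subsection{Classical Channels}

Here the sum of the pairwise terms can overestimate the probability of error, because many codewords may tie at the same output. When that happens, most of them agree with another one on a given set of coordinates, and the outputs on that set play no part in the tie. This produces an error event of larger probability.

\begin{lemma}
\label{lem:classical}
Let the channel be classical and fix $E\ge\log\omega$. For large $n$, every code with $\Pemax\le e^{-nE}$ has a subcode of at least $M/2$ words in which
\begin{equation*}
\sum_{m\ne m'}\Omega(\bx_m,\bx_{m'})\le Me^{-nE+O(\log n)}.
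\end{equation*}
\end{lemma}
\begin{IEEEproof}
Write $W_m=W^n(\cdot|\bx_m)$. Let $\mathcal D_m$ be the set of $\by$ such that $W_{m'}(\by)\ge W_m(\by)$ for some $m'\ne m$. For any decoder,
\begin{equation*}
\sum_m\Pem\ge\sum_{\by}\Bigl(\sum_mW_m(\by)-\max_mW_m(\by)\Bigr)\ge\frac12\sum_mW_m(\mathcal D_m).
\end{equation*}
So at least half of the messages satisfy $W_m(\mathcal D_m)\le4e^{-nE}$. We keep only these, and from now on all definitions refer to this subcode. The sets $\mathcal D_m$ can only shrink, and for large $n$ the codewords are distinct.

For each $\by$, divide the codewords of positive likelihood into classes of equal likelihood. There are at most $n^{O(1)}$ classes. Let $N_m(\by)\le\omega^n$ be the size of the class of $m$. Assign each pair of these codewords to the member whose class is larger or, if the sizes are equal, to a member of smallest likelihood. If $m$ receives a pair then $\by\in\mathcal D_m$, and $m$ receives at most $n^{O(1)}N_m(\by)$ pairs. Hence
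\begin{equation}
\sum_{m\ne m'}\Omega(\bx_m,\bx_{m'})\le n^{O(1)}\sum_m\sum_{\by\in\mathcal D_m}W_m(\by)N_m(\by).
\label{eq:classes}
\end{equation}
The terms with $N_m(\by)<2n\omega$ contribute at most $8n\omega Me^{-nE}$ to the double sum. For the other terms it suffices to prove that, uniformly in $1\le j<n$,
\begin{equation}
\sum_mW_m\{\by:N_m(\by)\ge2n\omega^j\}=O\left(Me^{-nE}\omega^{-j}\right).
\label{eq:list}
\end{equation}
Indeed, each range $2n\omega^j\le N_m(\by)<2n\omega^{j+1}$ then contributes $O(nMe^{-nE})$.

Let $T$ be a uniformly random set of $j$ coordinates. Let $\mathcal D_{m,T}$ be the set of $\by$ for which some other codeword agrees with $\bx_m$ on $T$ and has the same likelihood on the complement $T^c$. This set is contained in $\mathcal D_m$, and membership in it depends only on $\by_{T^c}$. Define
\begin{equation*}
\mathcal R_m=\left\{\by:\Pr\nolimits_T[\by\in\mathcal D_{m,T}]\ge1-1/n\right\}.
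\end{equation*}
The members of a class take at most $\omega^j$ values on $T$. Thus, for each $T$, all but at most $\omega^j$ of them have $\by\in\mathcal D_{m,T}$. By Markov's inequality, all but at most $n\omega^j$ of them have $\by\in\mathcal R_m$. The left side of \eqref{eq:list} is therefore at most $2\sum_mW_m(\mathcal R_m)$.

Suppose $W_m(\mathcal R_m)>0$, and let $\tilde W$ be $W_m$ conditioned on $\mathcal R_m$. Han's inequality \cite{han} states that $\mathbb{E}_TH(\tilde W_{T^c})\ge(1-j/n)H(\tilde W)$. Since $W_m$ is a product distribution, this inequality and data processing give
\begin{align*}
\left(1-\frac jn\right)\log\frac1{W_m(\mathcal R_m)}&\ge\mathbb{E}_T\,D(\tilde W_{T^c}\|W_{m,T^c})\\
&\ge\mathbb{E}_T\,\tilde W(\mathcal D_{m,T})\log\frac1{W_m(\mathcal D_m)}-\log2\\
&\ge nE-b,
\end{align*}
where $b=E+\log8$. Using $(1-j/n)^{-1}\ge1+j/n$, we obtain $W_m(\mathcal R_m)\le e^{-nE-jE+2b}$ for large $n$. As $E\ge\log\omega$, this proves \eqref{eq:list}.
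\end{IEEEproof}

To prove (b), suppose that $E(R,P)>E>\max\{\Delta-R,\log\omega\}$. Then, for infinitely many $n$, there are codes with $\Pemax\le e^{-nE}$ whose rates tend to $R$ and whose compositions tend to $P$. Applying Lemma \ref{lem:pairs} to the subcodes of Lemma \ref{lem:classical} gives
\begin{equation*}
\tfrac14M^2e^{-n(\Delta+2\varepsilon)}\le Me^{-nE+O(\log n)}.
\end{equation*}
Thus $E\le\Delta-R+2\varepsilon$ for every $\varepsilon>0$, a contradiction.

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

Fix $\varepsilon>0$, and let $L=\lceil e^{n\varepsilon^2}\rceil$. Draw sequences $\bm U_1,\ldots,\bm U_L$ of independent sets, each of length $n$, with all entries independent and distributed according to $\mu$. For a word $\bx\in\prod_iU_{l,i}$, call the pair $(l,\bx)$ \emph{typical} if the following hold:
\begin{enumerate}
\item the composition of $\bx$ is within $n^{-1/3}$ of $P$;
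\item $\prod_iP_{U_{l,i}}(x_i)\le e^{-nR_*+n^{2/3}}$;
\item for every $l'\ne l$, the joint composition of $(\bm U_l,\bm U_{l'},\bx)$ is entrywise within $\varepsilon$ of $\mu(U)\mu(U')P_U(x)$.
\end{enumerate}

Let $\bx$ be drawn from $\prod_iP_{U_{l,i}}$. The first two conditions hold with probability tending to one. By Hoeffding's inequality, the third fails with probability $O(Le^{-2n\varepsilon^2})$, which tends to zero. So, for some choice of the sequences, the probabilities of the typical pairs add up to at least $L/2$. By condition 2) there are then at least $\frac12Le^{nR_*-n^{2/3}}$ typical pairs. We take as messages typical pairs with the most frequent composition, and we send $(l,\bx)$ as the word $\bx$. This gives codes whose rates tend to $R_*+\varepsilon^2$ and whose compositions tend to $P$.

By Holevo's inequality \cite{holevo}, there is a POVM with $\Pem\le\sum_{m'\ne m}B^n(\bx_m,\bx_{m'})$ for all $m$. Fix a message $(l,\bx)$. Other messages with the same index $l$ contribute nothing, since each $U_{l,i}$ is an independent set. For $l'\ne l$, group the messages $(l',\bx')$ by the joint composition of $(\bm U_l,\bm U_{l'},\bx,\bx')$. If $(U,U',X,X')$ has that composition as its distribution, the group contributes at most
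\begin{equation*}
\exp n\left[H(X'|X,U,U')+\mathbb{E}\log B(X,X')\right].
\end{equation*}

By condition 3), applied to both messages, the distributions of $(U,U',X)$ and $(U,U',X')$ are within $\varepsilon$ of $\mu(U)\mu(U')P_U(x)$ and $\mu(U)\mu(U')P_{U'}(x')$ respectively. The expression in brackets is continuous on the compact set of distributions supported on $B>0$. Its maximum under these constraints therefore decreases, as $\varepsilon\to0$, to its maximum for $\varepsilon=0$. The latter is
\begin{equation*}
\sum_{U,U'}\mu(U)\mu(U')\max_\pi\left[H(\pi)-H(P_U)+\mathbb{E}_\pi\log B\right]=-\sum_{U,U'}\mu(U)\mu(U')D(U,U'),
\end{equation*}
where we used that $H(P_U)$ and $H(P_{U'})$ have the same mean.

There are at most $Ln^{O(1)}$ groups, and this factor costs only $\varepsilon^2$ in the exponent. Letting $\varepsilon\to0$ proves the theorem.

\end{document}
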